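# Backprompting Is a Universal Testing Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Code assistants revise their programs by executing self-generated tests. Menet et al. (2026) model this loop as Thompson sampling and attribute the remaining error to ambiguous task descriptions. This leaves open whether better-chosen experiments would remove that error. We show that backprompting competes with every choice of experiments, provided that tests cover the environment behavior on which solutions rely. First, when the environment's responses are independent, backprompting with $W$ samples per round simulates every agent that makes $Q$ calls in $R$ batches. The simulation error, summed over all rounds, is at most $2R+2Q/(\rho W)$, where $\rho$ is the test coverage. The bound does not depend on the agent's objective, the number of programs or the prior over tasks. Second, functional consensus after backprompting identifies the intended behavior nearly as well as any agent, and the model's collision probability bounds what any agent can achieve. Third, we extend the simulation to arbitrarily correlated environments at a cost governed by information gain. There, plain backprompting can be exponentially slow, and a warm-up with the description hidden repairs it.

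## 1 Introduction

A code assistant that fails after many rounds of self-testing may have received an ambiguous description, or it may have run the wrong experiments. In the first case it should ask the user. In the second it needs a better testing strategy.

Menet et al. (2026) give a framework for this question. They identify backprompting with sampling from the posterior over the correct code–test pair. They bound its regret by $\beta\sqrt{T\Gamma_T}+T\Delta$, where $\Gamma_T$ is a cumulative uncertainty and $\beta^2$ is of the order of the logarithm of the number of pairs. They call $\Delta$ the irreducible regret.

Two gaps remain. First, $\Delta$ is the regret of another Thompson sampler, so the bound does not constrain agents that experiment differently. Second, the bound assumes that the reward is a sum of independent observable and hidden parts. Two independent nonconstant variables have a sum with at least three values. For a pass/fail reward, one part must therefore be deterministic at every action.

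We replace this assumption by a property of test-driven development: the tests exercise the environment behavior that the solution's author consulted. Our contributions are:

(1) We prove that backprompting simulates every adaptive agent without knowing the agent or its objective (Theorem 3.3). It is competitive in the number of rounds and the number of generations at the same time. The generator need not sample the posterior exactly.

(2) We prove that consensus selection after backprompting is near-optimal among all agents for identifying the intended behavior. The collision probability yields a limit that applies to all of them (Theorem 4.1).

(3) We extend the simulation from independent responses to arbitrary priors over environments (Theorem 5.2). We also show that the description can trap plain backprompting for exponentially many rounds (Proposition 5.3).

The closest competitive guarantee is due to Sellke and Valiant (2026), who show that Thompson sampling is 2-competitive for mistakes in bandits with independent arms. Our guarantee covers all objectives at once, for a target computed by an arbitrary adaptive procedure. Our starting point is that backprompting acts like the eavesdropper of Impagliazzo and Rudich (1989). Appendix B details what we borrow from these works, and Appendix C contains all proofs.

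## 2 Preliminaries

**Notation.** All sets are finite and logarithms are natural. We write $\mathrm{TV}$ for total variation distance and $I(\cdot\,;\cdot)$ for mutual information.

**Problem setting.** An *environment* $e=(e_i)_{i\in\mathcal I}$ assigns a response to each *call* $i$, such as a library function applied to given arguments. Given a latent variable $Z$, such as the library version, the responses are independent with $e_i\sim P_{Z,i}$. Every prior has this form, since one may take $Z=e$. We speak of *independent responses* when $Z$ is constant, and then write $P_i$.

A task is written by an *author* whose *intent* $a\sim\mu$ is independent of $(Z,e)$. The intent includes the abstract algorithm and the author's random choices. Given $a$, the author runs an arbitrary deterministic procedure that calls $e$ adaptively. The author's *view* $v$ consists of $a$, these calls and their responses. The set of calls is the *footprint* $F=F(v)$.

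The *description* $d$ is an arbitrary function of $v$. The reference code–test pair $x^*=(c^*,t^*)$ is drawn from a kernel $\kappa(\cdot\mid v)$ with fresh randomness. Any joint law of $(e,d,x^*)$ arises in this way, because the author may read all of $e$.

**Environment feedback.** Executing a pair $x$ makes a set $S(x)$ of calls, and the test report shows their actual responses. We assume the following throughout.

**Definition 2.1 (Test coverage).** The tasks have *coverage* $\rho\in(0,1]$ if $S(x^*)\subseteq F$ almost surely and $\mathbb P[i\in S(x^*)\mid v]\ge\rho$ for every $i\in F$.

*Backprompting of width $W$* starts from the history $\mathcal H_1=d$. In round $n$ it draws $W$ independent pairs from $\mathbb P[x^*\mid\mathcal H_n]$, executes them, and appends the pairs and reports to the history. We write $x_n$ for the first of these pairs, $S_n$ for the calls made in round $n$, and $D_n$ for the calls recorded in $\mathcal H_n$.

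**Competing agents.** An *agent* $B$ knows the prior, receives $d$ and has private coins $\omega$. It submits batches of calls adaptively, never repeats a call, and eventually produces an output. It may use any calls, including ones that no plausible test would make. Its *transcript* $\lambda$ consists of its coins, calls and responses. We write $R$ for its expected number of batches and $Q$ for its expected number of calls.

## 3 Universality of environment feedback

### 3.1 Backprompting simulates every agent

Following Blackwell (1953) and Le Cam (1964), we compare two ways of experimenting by asking whether the data of one can reproduce the data of the other.

**Definition 3.1 (Replay).** To *replay* $B$ at round $n$, draw $Z'\sim\mathbb P[Z\mid\mathcal H_n]$ and run $B$ without executing anything. Answer calls in $D_n$ from the history, and answer every other call $i$ by an independent guess from $P_{Z',i}$. For the resulting transcript $\hat\lambda_n$, define
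$$\varepsilon_n(B):=\mathrm{TV}\big((v,\lambda),(v,\hat\lambda_n)\big).$$

For every $[0,1]$-valued reward that depends on the output and on $(v,x^*)$, the replay earns at least the expected reward of $B$ minus $\varepsilon_n(B)$.

The simulation needs only one property of backprompting.

**Definition 3.2 (Covering generator).** Let $q_n(i):=\mathbb P[i\in F\mid\mathcal H_n]$. A rule that chooses $S_n$ from $\mathcal H_n$ and fresh randomness is *$w$-covering* if
$$\mathbb P[i\notin S_n\mid\mathcal H_n]\le\frac1{1+w\,q_n(i)}\qquad\text{for all }n\text{ and all }i\notin D_n.$$

Backprompting is $\rho W$-covering, since $(1-\rho q)^W\le 1/(1+\rho Wq)$. An imperfect model that gives each pair at least a fraction $\gamma$ of its posterior probability is $\gamma\rho W$-covering. For a $w$-covering generator we set
$$\mathrm{cost}(B):=2R+2Q/w.$$

**Theorem 3.3 (Universality).** *Suppose that responses are independent and the generator is $w$-covering. For every agent $B$ and every $\alpha\in(0,1]$,*
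$$\sum_{n=1}^\infty\varepsilon_n(B)\le\frac{R+Q/(\alpha w)}{1-\alpha/2}.$$
*In particular, the sum is at most $\mathrm{cost}(B)$. Moreover, $\varepsilon_n(B)\le\mathrm{cost}(B)/n$ for every $n$.*

**Interpretation.** Take $W=\lceil Q/(\rho R)\rceil$. Backprompting then reaches error $\epsilon$ with $O(R/\epsilon)$ rounds and $O(Q/(\rho\epsilon))$ generations. Up to these factors, one sampled test suite is worth one optimally chosen call, and one round of feedback is worth one optimally chosen batch. Neither the size of the footprint nor the entropy of the prior enters. As $w\to\infty$, the optimized bound tends to $R$.

**Proposition 3.4 (Sharpness).** *With independent responses:*

*(a) For each $w$, there is a sequence of tasks, $w$-covering generators and agents with $R=o(Q)$ and $\sum_n\varepsilon_n(B)\ge(2-o(1))\,Q/w$.*

*(b) For all integers $R,W\ge1$, there is a sequence of tasks with coverage one and agents with $Q=R$ such that backprompting of width $W$ has $\sum_n\varepsilon_n(B)\ge R-o(1)$.*

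Submitted programs may themselves call the environment. A program is *stubbed* with a table of responses if it answers the listed calls from that table.

**Corollary 3.5 (Pass@1).** *In the setting of Theorem 3.3, let $B$ output a program. Let the reward be any $[0,1]$-valued function of $(v,x^*)$ and of the program's input–output behavior in $e$. Then the replayed program, stubbed with the guesses of the replay, earns at least the expected reward of $B$ minus $\mathrm{cost}(B)/n$.*

### 3.2 A regret bound for arbitrary hidden rewards

Menet et al. compare backprompting to a sampler that knows the environment. In our setting this sampler is $x^*_{obs}\sim\mathbb P[x^*\mid d,e]$. We let the reward $r(x)\in[0,1]$ depend arbitrarily on $(x,v,x^*,e)$, and define
$$\mathrm{Reg}_T:=\mathbb E\Big[\sum_{n=1}^T r(x^*_{obs})-r(x_n)\Big].$$
Let $\delta(B)$ be the probability that some call of $F$ is never made by $B$.

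**Corollary 3.6 (Learnable regret).** *With independent responses, backprompting satisfies*
$$\mathrm{Reg}_T\le 2\,\mathrm{cost}(B)+2\,\delta(B)\,T\qquad\text{for every agent }B.$$

**Interpretation.** This bound concerns the sampled programs themselves, without stubs or selection. If some agent is sure to find the calls that the author consulted, the learnable regret is bounded uniformly in $T$. For example, suppose that the author makes at most $k$ calls and that each description admits at most $A$ intents. An agent can run all $A$ authors in parallel. Hence $\mathrm{Reg}_T\le4k+4Ak/(\rho W)$ for all $T$.

### 3.3 Only clarification requests need a strategy

Now let $B$ also ask the author up to $K$ questions. Each answer is an arbitrary function of the question and $v$.

**Corollary 3.7 (Asking and executing).** *Suppose that responses are independent. For every such $B$ and every $T$, there is a procedure that asks at most $K$ questions and executes nothing except $T$ rounds of backprompting at the start and after each answer. It reproduces the joint law of $v$ and the transcript of $B$ to within $\mathrm{cost}(B)/T$ in total variation.*

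## 4 Selection after environment feedback

A replay requires the code of $B$. We next show that samples from the model suffice to identify the intended behavior.

Let each pair $x$ specify a *behavior* $b(x)$, a map from inputs to outputs, and put $b^*=b(x^*)$. For a random input $\xi$ and $s\in\mathbb N\cup\{\infty\}$, define the functional similarity as in Menet et al.:
$$\mathrm{sim}^s(b,b'):=\mathbb P_\xi[b(\xi)=b'(\xi)]^s.$$
For finite $s$, the score $\mathrm{sim}^s(b,b^*)$ is the probability of passing $s$ independent hidden tests.

Let $b_1,b_2,\dots$ be the behaviors of fresh samples from $\mathbb P[x^*\mid\mathcal H_n]$. The *consensus* $\hat b$ of $M$ samples maximizes $\sum_{j\le M}\mathrm{sim}^s(b,b_j)$ over all behaviors $b$. For $s=1$ it is a plurality vote on each input, and for $s=\infty$ it is the most frequent behavior. The *collision probability* is $\chi_n:=\mathbb E\,\mathrm{sim}^s(b_1,b_2)$.

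**Theorem 4.1 (Consensus is near-optimal).** *Let $B$ be any agent that outputs a behavior, and let $V_B$ be its expected score. Then*
$$\mathbb E\,\mathrm{sim}^s(\hat b,b^*)\ge V_B-\varepsilon_n(B)-\sqrt{2/M}\qquad\text{and}\qquad V_B\le\sqrt{\chi_n}+\varepsilon_n(B).$$

**Interpretation.** With independent responses, every agent has expected loss at least $1-\sqrt{\chi_n}-\mathrm{cost}(B)/n$. Menet et al. propose the collision probability as a trigger for clarification requests. Theorem 4.1 justifies this trigger against all testing strategies of bounded cost, without assuming that backprompting has converged.

Part of their $\Delta$ can still be removed by selection. If two behaviors have posterior probabilities $0.6$ and $0.4$, a sample is right with probability $0.52$, whereas the consensus approaches $0.6$.

## 5 Correlated environments

### 5.1 Information gain pays for correlation

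With correlated responses, an agent can learn about $F$ through calls outside it. We show that backprompting learns the relevant part of $Z$ on its own. When the description depends on the environment, we add a phase that does not depend on the task.

**Definition 5.1 (Warm-up).** Let $\mathcal W_j$ be the history after $j$ rounds of width-one backprompting with no description. A *warm-up with budget $m$* draws $j$ uniformly from $\{0,\dots,m-1\}$ and sets $\mathcal H_1=(\mathcal W_j,d)$.

**Theorem 5.2 (Arbitrary priors).** *Consider backprompting of width $W$ under any prior, with $w=\rho W$, in either of two cases.*

*(a) The description is a function of the intent, and there is no warm-up. Put*
$$\Lambda_T:=19\sqrt{T\,I(Z;\mathcal H_{T+1})/\rho}.$$

*(b) The description is arbitrary, and there is a warm-up with budget $m$. Put*
$$\Lambda_T:=37\,T\sqrt{TW\,I(Z;\mathcal W_m)/(\rho m)}.$$

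*Then every agent $B$ satisfies*
$$\sum_{n=1}^T\varepsilon_n(B)\le\mathrm{cost}(B)+3\Lambda_T,\qquad \mathrm{Reg}_T\le2\,\mathrm{cost}(B)+4\Lambda_T+2\,\delta(B)\,T.$$
*For the choice $Z=e$, we also have $\mathrm{Reg}_T\le\Lambda_T$.*

**Interpretation.** Only the information about the shared variable $Z$ is charged, and this is at most the entropy of $Z$. The independent part of the environment may have arbitrarily large entropy. For $Z=e$, case (a) has the square-root form of the bound of Menet et al. It has no factor depending on the number of programs, and it allows any bounded reward.

### 5.2 The description can trap the model

**Proposition 5.3 (Failure without warm-up).** *For every $N$ there are tasks with coverage one and an environment of entropy $\log N$ with the following properties. Both $x^*_{obs}$ and an agent making one call earn reward $1$. Under width-one backprompting without warm-up, every output computed from $\mathcal H_n$ earns expected reward at most $3/4$ for all $n\le N/4$.*

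In this example the description steers every plausible test away from the informative calls. By Theorem 5.2(b), a warm-up with budget $O(\log N)$ already makes the first sample correct with probability at least $0.99$.

## 6 Conclusion

When tests cover the environment behavior on which solutions rely, sampling plausible solutions and running their tests is competitive with every method of experimental design. With independent responses, what remains unknown about the intended behavior is, up to $\mathrm{cost}(B)/n$, also out of reach of any agent $B$. The bounds point to test coverage, consensus selection and clarification as the ways to improve an assistant. In correlated environments, it should also practice without the description.

## A Limitations

Our results are Bayesian, and we report no experiments. Theorem 3.3 tolerates imperfect generators, whereas the regret and consensus bounds use exact posterior samples.

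We compare rounds and generations. A generation may execute many calls, so backprompting can make more calls in total than its competitor.

Theorem 4.1 outputs a behavior. Our guarantees for executable programs either use stubs (Corollary 3.5) or compare with agents that find the author's footprint (Corollary 3.6). We do not claim that the warm-up budget in Theorem 5.2(b) is optimal.

## B Related work

**Eavesdropping with a random oracle.** Impagliazzo and Rudich (1989) introduced the attack that samples a party's view from the posterior and asks its queries. Barak and Mahmoody (2009) obtained the optimal quadratic query complexity. Mahmoody, Moran and Vadhan (2011) reduced the number of rounds for one-message protocols to the order of the query count.

We take from this literature the principle that two parties are correlated only through shared, unrecorded calls. Charging a failed round to a newly found query of the other party appears in Brakerski et al. (2011) for perfectly correct protocols. Theorem 3.3 assumes nothing about correctness, does not depend on the author's query count, and scales with the competitor's number of batches.

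**Competitive posterior sampling.** Sellke and Valiant (2026) obtain their factor two from the exchangeability of two posterior draws and a swap of unobserved arms. Angluin and Dohrn (2017) use a related symmetry for random counterexamples. Our factor two also comes from comparing two draws, through the first batch at which the competitor meets each footprint.

**Experimental design by sampling.** Cheng et al. (2024) run an algorithm on a posterior sample to choose experiments and prove asymptotic consistency. Kandasamy et al. (2018) prove regret bounds for a sampler that is given the objective. We sum information gains as in Russo and Van Roy (2016). Lemma C.4 is related to chain rules for the Hellinger distance (Foster et al., 2021), but it measures distances along a path drawn independently of both environments being compared.

**Consensus.** Selection by execution agreement is an established method (Shi et al., 2022; Launer et al., 2026). The kernel structure of $\mathrm{sim}^s$ is from Menet et al. The gap between a posterior sample and the Bayes decision goes back to Cover and Hart (1967). The new part of Theorem 4.1 is the comparison with all agents.

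## C Proofs

### C.1 Discussion of assumptions

**Coverage.** Some assumption of this kind is necessary. Suppose that the solution depends on one call that no test ever makes. Backprompting then never observes it, while an agent needs a single call.

**Informative reports.** We assume that a pair determines its calls and that the report shows their responses. This describes assertions on concrete library calls with tracebacks. It excludes reports that give only a pass rate, and suites in which one failure prevents the other calls from running.

### C.2 Proof sketches

**Proof sketch of Theorem 3.3.** The replay fails only if $B$ makes an unrecorded call of the true footprint. Consider the first batch in which this happens. A footprint sampled from the posterior is met no later than the true one at least half of the time. Testing it then records a call that $B$ really makes. Each round can therefore be charged to a batch or to a call of $B$.

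**Proof sketch of Theorem 5.2.** Given $Z$, the previous argument applies. The cost of not knowing $Z$ is the dependence between $Z$ and $v$. Lemma C.4 shows that this dependence is small unless executing a sampled suite reveals information about $Z$.

### C.3 Main results

Run $B$ on $e$ alongside the generator, with independent coins. Define
$$E_n:=\{B\text{ makes a call in }F\setminus D_n\},\qquad \eta_n:=\mathbb E\,\mathrm{TV}\big(\mathbb P[v\mid\mathcal H_n,Z],\,\mathbb P[v\mid\mathcal H_n]\big).$$
In the next proposition, $\mathcal H_1$ may be any record of the kind described in Lemma C.2, and $B$ may depend on it.

**Proposition C.1.** *For every prior, every $w$-covering generator and every $\alpha\in(0,1]$,*
$$\varepsilon_n(B)\le\mathbb P[E_n]+\eta_n,\qquad \Big(1-\frac\alpha2\Big)\sum_{n=1}^T\mathbb P[E_n]\le R+\frac Q{\alpha w}+\sum_{n=1}^T\eta_n.$$

*Proof.* **Step 1: removing the author's traces.** Fix $n$. Let $g$ be the environment obtained from $e$ by redrawing each response in $F\setminus D_n$ independently from $P_{Z,i}$. By Lemma C.2, given $(\mathcal H_n,Z,v)$, the environment $g$ has the recorded values on $D_n$ and independent coordinates with laws $P_{Z,i}$ elsewhere. This law does not involve $v$. For $\mathcal G:=(\mathcal H_n,Z,g,\omega)$, it follows that
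$$\mathbb P[v\mid\mathcal G]=\mathbb P[v\mid\mathcal H_n,Z].$$

Run $B$ on $g$ with coins $\omega$. Let $A_1,\dots,A_L$ be its batches with the calls of $D_n$ removed. These sets are determined by $\mathcal G$. For a view $u$, put
$$J(u):=\min\{j:A_j\cap F(u)\ne\emptyset\},$$
with $\min\emptyset=\infty$, and write $J:=J(v)$.

The environments $e$ and $g$ differ only on $F\setminus D_n$. The runs on $e$ and on $g$ therefore submit the same first $\min(J,L)$ batches, and they coincide if $J=\infty$. Thus $E_n=\{J<\infty\}$, and $J$ is the index of the first real batch that meets $F\setminus D_n$.

The run on $g$ has the law of a replay that uses $Z$ in place of $Z'$, jointly with $v$. The laws of $(v,\mathcal H_n,Z)$ and $(v,\mathcal H_n,Z')$ are at distance $\eta_n$. This proves the first inequality.

**Step 2: weighting the batches.** Let $p:=\mathbb P[E_n\mid\mathcal G]$ and $s_j:=\mathbb P[J\ge j\mid\mathcal G]$, so that $s_1=1$ and $s_{L+1}=1-p$. Since $s\mapsto\min(s,\alpha)$ is nondecreasing,
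$$\Sigma:=\sum_{j=1}^L\min(s_j,\alpha)\,(s_j-s_{j+1})\ \ge\int_{1-p}^1\min(s,\alpha)\,ds\ \ge\ p\,\alpha\Big(1-\frac\alpha2\Big).\tag{1}$$

**Step 3: charging.** Given $\mathcal H_n$, the set $S_n$ is independent of $(\mathcal G,v)$. Put $m_i:=\mathbb P[i\notin S_n\mid\mathcal H_n]$. Let $C_n$ be the event that $J<\infty$ and $A_J\cap F\subseteq S_n$. For a view $u$ with $J(u)=j<\infty$, define
$$f(u):=\min(s_j,\alpha)\;\mathbb P[A_j\cap F(u)\not\subseteq S_n\mid\mathcal G],$$
and set $f(u)=0$ if $J(u)=\infty$. Splitting $\{J=j\}$ according to whether $C_n$ occurs gives
$$\Sigma\le\alpha\,\mathbb P[C_n\mid\mathcal G]+\mathbb E[f(v)\mid\mathcal G].$$

We have $0\le f\le\alpha$. Replacing $\mathbb P[v\mid\mathcal G]$ by $\mathbb P[v\mid\mathcal H_n]$ in the last term therefore costs at most $\alpha$ times their total variation distance. By a union bound,
$$f(u)\le\sum_js_j\sum_{i\in A_j}\mathbf 1\{i\in F(u)\}\,m_i.$$
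The covering property says that $q_n(i)\,m_i\le(1-m_i)/w$. Hence the mean of $f$ under $\mathbb P[v\mid\mathcal H_n]$ is at most
$$\frac1w\sum_js_j\sum_{i\in A_j}(1-m_i)=\frac1w\,\mathbb E\Big[\sum_j\mathbf 1\{J\ge j\}\,|A_j\cap S_n|\;\Big|\;\mathcal G\Big].$$

By Step 1, every call counted on the right is made by the real run of $B$. Let $X_n$ be the number of calls of the real run that lie in $S_n\setminus D_n$. Combining these bounds with (1) and taking expectations yields
$$\alpha\Big(1-\frac\alpha2\Big)\mathbb P[E_n]\le\alpha\,\mathbb P[C_n]+\alpha\,\eta_n+\frac{\mathbb E X_n}w.\tag{2}$$

**Step 4: summing.** A call is newly recorded at most once, so $\sum_n\mathbb EX_n\le Q$. On $C_n$, some real batch meets $F\setminus D_n$ but not $F\setminus D_{n+1}$. This happens at most once per batch, so $\sum_n\mathbb P[C_n]\le R$. Sum (2) over $n$ and divide by $\alpha$. ∎

**Proof of Theorem 3.3.** With independent responses, $\eta_n=0$, so Proposition C.1 bounds the sum. The events $E_n$ decrease in $n$. Hence $\varepsilon_n(B)\le\mathbb P[E_n]\le\frac1n\sum_{j\le n}\mathbb P[E_j]\le\mathrm{cost}(B)/n$. ∎

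**Proof of Proposition 3.4.** (a) Take $N$ calls with responses uniform on $[N^2]$. The intent $a$ is a uniform call, which the author makes, and $d=e_a$. In each round the generator independently makes all calls with probability $w/(N+w)$, and otherwise makes none. Until it first makes them, $q_n(i)=1/N$, so it is $w$-covering.

The agent scans the calls in batches of size $\lceil\sqrt N\rceil$ and outputs the first call whose response is $d$. It has $R=O(\sqrt N)$ and $Q=(1+o(1))N/2$, and it outputs $a$ with probability at least $1-1/N$. If nothing is recorded, the replay is independent of $a$. If everything is recorded, the replay succeeds as often as the agent. Therefore
$$\sum_n\varepsilon_n(B)\ge\Big(1-\frac2N\Big)\sum_{n\ge1}\Big(\frac N{N+w}\Big)^{n-1}=\Big(1-\frac2N\Big)\Big(1+\frac Nw\Big).$$

(b) Take calls $(j,y)\in[R]\times[N]$ with responses uniform on $[N]$. The author sets $y_0=1$ and $y_j=e_{(j,y_{j-1})}$. The description is empty, and the tests repeat all $R$ calls. The agent follows the same chain and outputs $y_R$.

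Let $G_n$ be the event that no call $(j,y_{j-1})$ with $j\ge n$ lies in $D_n$. The event $G_1$ is certain. Fix $n\le R$ and condition on $\mathcal H_n$ and $G_n$. Then each $y_j$ with $j\ge n$ is uniform on at least $N-RW$ values, and $y_R$ is uniform on $[N]$. A round makes at most $W$ calls per level, so $\mathbb P[G_{n+1}^c\mid G_n]\le RW/(N-RW)$. As $N\to\infty$, the replay outputs $y_R$ with probability $o(1)$ at each round $n\le R$. ∎

**Proof of Corollary 3.5.** Condition on $(v,\mathcal H_n,\omega)$. Consider a complete transcript that agrees with the recorded responses and has no call in $F\setminus D_n$. By Lemma C.2, the real run and the replay produce it with the same probability, namely the product of the probabilities of its unrecorded responses.

Given that the real run produces it, $e$ has prescribed values on $D_n$, on $F$ and on the transcript's calls. Its other coordinates are independent with laws $P_i$. Given that the replay produces it, the same is true of $e$ overwritten by the guesses. The stubbed program behaves in $e$ as the original program behaves in the overwritten environment. These transcripts therefore contribute equally to both expected rewards. Their total probability is $1-\mathbb P[E_n]\ge1-\mathrm{cost}(B)/n$. ∎

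**Proof of Corollary 3.6.** If $F\not\subseteq D_n$, then either $B$ misses a call of $F$ or $E_n$ occurs. For every prior, Lemma C.3 thus gives
$$\mathrm{Reg}_T\le2\sum_{n=1}^T\mathbb P[E_n]+2\,\delta(B)\,T.\tag{3}$$
Apply Proposition C.1 with $\alpha=1$ and $\eta_n=0$. ∎

**Proof of Corollary 3.7.** First consider an auxiliary process. At the start and after each answer, it runs $T$ rounds of backprompting conditioned on everything seen so far. It then lets $B$ continue with real calls until $B$ asks its next question or stops. The pair $(v,\lambda)$ has its original law.

Apply Proposition C.1 conditionally on the record at the start of each phase, and use the monotonicity of $E_n$. The expected numbers of batches and calls in the phases sum to $R$ and $Q$. So with probability at least $1-\mathrm{cost}(B)/T$, the agent never makes a call that lies in $F$ and is unrecorded at that time.

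The required procedure differs in one respect. It answers each unrecorded call of $B$ by a guess from $P_i$, and treats that guess as the recorded response from then on. If the record becomes impossible under the prior, it stops. By Lemma C.2, an unrecorded response outside $F$ has law $P_i$ given $v$ and the record. The two processes can therefore be coupled to agree until $B$ makes an unrecorded call in $F$. ∎

**Proof of Theorem 4.1.** The kernel $\mathrm{sim}^1$ is an average of inner products of one-hot vectors. Its powers and their limit are also positive semidefinite. Thus $\mathrm{sim}^s(b,b')=\langle\phi(b),\phi(b')\rangle$ for unit vectors $\phi(b)$ with nonnegative inner products.

Let $\bar\phi:=\mathbb E[\phi(b^*)\mid\mathcal H_n]$, and let $b^\circ$ maximize $\langle\phi(b),\bar\phi\rangle$. The replay is independent of $b^*$ given $\mathcal H_n$, so
$$V_B-\varepsilon_n(B)\le\mathbb E\langle\phi(b^\circ),\bar\phi\rangle\le\sqrt{\mathbb E\|\bar\phi\|^2}=\sqrt{\chi_n}.$$

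The empirical mean $\hat\phi:=\frac1M\sum_{j\le M}\phi(b_j)$ satisfies $\mathbb E\|\hat\phi-\bar\phi\|\le M^{-1/2}$. Since $\hat b$ maximizes $\langle\phi(b),\hat\phi\rangle$,
$$\langle\phi(b^\circ)-\phi(\hat b),\bar\phi\rangle\le\langle\phi(b^\circ)-\phi(\hat b),\bar\phi-\hat\phi\rangle\le\sqrt2\,\|\hat\phi-\bar\phi\|.$$
The expected score of $\hat b$ is $\mathbb E\langle\phi(\hat b),\bar\phi\rangle$, which completes the proof. ∎

**Proof of Theorem 5.2.** It suffices to show that $\sum_{n\le T}\eta_n\le\Lambda_T$. The two bounds involving $B$ then follow from Proposition C.1 with $\alpha=1$ and from (3). For $Z=e$ we have $\mathbb P[v\mid\mathcal H_n,Z]=\mathbb P[v\mid d,e]$, so the last claim follows from Lemma C.3.

For a mixture of product measures with mixing law $\nu$, define
$$h_i(z,z'):=1-\sum_y\sqrt{P_{z,i}(y)P_{z',i}(y)},\qquad \psi(S):=\mathbb E_{z,z'\sim\nu}\min\Big\{1,\sum_{i\in S}h_i(z,z')\Big\},\tag{4}$$
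where $z$ and $z'$ are independent. The set function $\psi$ is monotone and subadditive.

(a) Condition on a value of $\mathcal H_n$. Since $d$ depends only on $a$, Lemma C.2 shows that $a$ remains independent of $(Z,e)$. The environment remains a mixture of products, with point masses on the recorded calls. Define $\psi$ for this mixture and let $\bar\psi:=\mathbb E[\psi(F)\mid\mathcal H_n]$.

The author is an adaptive procedure with coins $a$ and transcript $v$. Lemma C.4 therefore gives $\eta_n\le13\,\mathbb E\sqrt{\bar\psi}$.

The pair $x_n$ is obtained by applying $\kappa$ to a posterior view that is independent of $(Z,e)$. By coverage and Lemma C.5, its report carries at least $\rho\bar\psi/2$ nats of information about $Z$. Hence
$$\eta_n\le13\sqrt{2\,I(Z;\mathcal H_{n+1}\mid\mathcal H_n)/\rho}.$$
Sum over $n$ using Cauchy–Schwarz and the chain rule, and note that $13\sqrt2\le19$.

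(b) Condition on the warm-up record $\mathcal W_j$, and define $\psi$ for the resulting mixture. Let $\bar\psi:=\mathbb E[\psi(F)\mid\mathcal W_j]$. As in (a), the next warm-up round would carry at least $\rho\bar\psi/2$ nats about $Z$. Averaging over $j$ gives
$$\mathbb E\bar\psi\le\frac{2\,I(Z;\mathcal W_m)}{\rho m}.$$

Regard the author followed by $n-1$ rounds of backprompting as a single adaptive procedure. It generates each pair by drawing a posterior view and applying $\kappa$, and it answers repeated calls from memory. Its transcript determines $(v,\mathcal H_n)$.

The calls of this procedure lie in the union of at most $nW$ footprints. By the tower property, each of them has law $\mathbb P[F\mid\mathcal W_j]$. Subadditivity of $\psi$ and Lemma C.4 give, conditionally on $\mathcal W_j$,
$$\theta:=\mathrm{TV}\big(\mathbb P_{Z,\mathcal H_n,v},\ \mathbb P_Z\otimes\mathbb P_{\mathcal H_n,v}\big)\le13\sqrt{nW\bar\psi}.$$

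Marginalizing out $v$ shows that $\mathrm{TV}(\mathbb P_{Z,\mathcal H_n},\mathbb P_Z\otimes\mathbb P_{\mathcal H_n})\le\theta$. By the triangle inequality, $\mathbb P_{Z,\mathcal H_n,v}$ is within $2\theta$ of $\mathbb P_{Z,\mathcal H_n}\mathbb P_{v\mid\mathcal H_n}$. Therefore
$$\eta_n\le2\,\mathbb E\theta\le26\sqrt{2nW\,I(Z;\mathcal W_m)/(\rho m)}.$$
Since $26\sqrt2\le37$, this is at most $\Lambda_T/T$ for $n\le T$. ∎

**Proof of Proposition 5.3.** Let $Z$ be uniform on $[N]$. The calls are the subsets $y\subseteq[N]$, with $e_y=Z$ if $Z\in y$ and $e_y=\bot$ otherwise. The intent $a$ is a uniform subset, and the author makes the single call $a$. The reference program returns the constant $e_a$, and its test repeats the call. The description is $a\setminus\{Z\}$ if $Z\in a$, and a special symbol otherwise. The reward is one for returning the same value as the reference.

Since $(d,Z)$ determines $e_a$, the sampler $x^*_{obs}$ earns reward one. So does the agent that makes the call $[N]$.

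Condition on $Z\in a$, which has probability $1/2$, and on $d$. Then $Z$ is uniform on $[N]\setminus d$. Every sampled test makes a call $d\cup\{z'\}$, which reveals only whether $z'=Z$. After $n-1$ such calls, any guess of $Z$ is right with probability at most $n/|[N]\setminus d|$. The size $|[N]\setminus d|$ has law $1+\mathrm{Bin}(N-1,1/2)$, so its reciprocal has mean at most $2/N$. The expected reward is thus at most $1/2+n/N$. ∎

### C.4 Lemmas

**Lemma C.2 (Posterior structure).** *Let $\mathcal H$ be the record of a procedure that uses private randomness, adaptively observes functions of $v$, and adaptively makes a set $D$ of calls. Then*
$$\mathbb P[a,z,e\mid\mathcal H]\ \propto\ \mu(a)\,\mathbb P[Z=z]\prod_iP_{z,i}(e_i)\cdot\mathbf 1\{e_D\text{ and }v(a,e)\text{ agree with }\mathcal H\}.$$
*Given $(\mathcal H,Z,v)$, the responses outside $D\cup F$ are independent with laws $P_{Z,i}$.*

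*Proof.* The probability of a record given $(a,z,e)$ is a product over its steps. Each choice of the procedure contributes a factor that depends only on the record. Each observation contributes an indicator. This gives the formula. The event $\{v=u\}$ fixes $a$ and $e_{F(u)}$ and nothing else, which gives the second claim. ∎

**Lemma C.3 (Distance to the informed sampler).** *For every prior,*
$$\mathbb E[r(x^*_{obs})-r(x_n)]\le\mathbb E\,\mathrm{TV}\big(\mathbb P[v\mid d,e],\,\mathbb P[v\mid\mathcal H_n]\big)\le2\,\mathbb P[F\not\subseteq D_n].$$

*Proof.* Given $(d,e,\mathcal H_n)$, both samples are independent of $(v,x^*)$. They are obtained by applying $\kappa$ to the two displayed laws. This gives the first inequality.

Let $U:=\{u:F(u)\subseteq D_n\}$. By Lemma C.2, the restrictions of both laws to $U$ are multiples of
$$u\mapsto\mu(a(u))\,\mathbf 1\{d(u)=d\text{ and }u\text{ agrees with }e\}.$$
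Their overlap is therefore at least the smaller of their masses on $U$. So their distance is at most the sum of their masses outside $U$. Each of these masses has expectation $\mathbb P[F\not\subseteq D_n]$, because $\mathbb P[v\mid d,e]=\mathbb P[v\mid d,e,\mathcal H_n]$. ∎

**Lemma C.4 (Decoupling).** *Let $e$ be a mixture of products with mixing law $\nu$, and let $\psi$ be as in (4). Run an adaptive procedure with independent coins and no repeated calls on $e$. Let $L_z$ be the law of its transcript given $Z=z$, and let $\bar L:=\mathbb E_zL_z$. Let $\bar\psi$ be the mean under $\bar L$ of $\psi$ applied to its set of calls. Then*
$$\mathbb E_{z\sim\nu}\,\mathrm{TV}(L_z,\bar L)\le13\sqrt{\bar\psi}.$$

*Proof.* By Jensen's inequality we may fix the coins, so the procedure is a decision tree. For a node $u$, let $\ell_z(u)$ be the ratio of the probabilities of reaching $u$ under $L_z$ and under $\bar L$. Draw a path from $\bar L$ and, independently, draw $z,z'\sim\nu$. We use three facts:

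- Along the path, $\ell_z$ is a martingale starting at $1$.
- At each fixed node $u$, we have $\mathbb E_{z'}\ell_{z'}(u)=1$.
- Making call $i$ multiplies the conditional mean of $\sqrt{\ell_z\ell_{z'}}$ by $1-h_i(z,z')$.

Let $\sigma_z$ be the first node on the path with $\ell_z>16$, or $\infty$ if there is none. Let $\sigma$ be the earliest of $\sigma_z$, $\sigma_{z'}$, the leaf, and the first node whose call would raise the running sum of $h_i(z,z')$ above $1$. Let $O$ be the event that the sum over the whole path exceeds $1$, so that $\mathbb P[O]\le\bar\psi$.

Put $Y:=\ell_z(\sigma)$ and $Y':=\ell_{z'}(\sigma)$. Both have mean one by optional stopping. Writing $i(u)$ for the call at node $u$, the third fact gives
$$G:=\tfrac12\,\mathbb E\big(\sqrt Y-\sqrt{Y'}\big)^2=1-\mathbb E\sqrt{YY'}=\mathbb E\sum_{u\text{ before }\sigma}\sqrt{\ell_z(u)\ell_{z'}(u)}\;h_{i(u)}(z,z')\le16\,\bar\psi.$$

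Next we bound $q:=\mathbb P[\sigma_z<\infty]$. By symmetry, $\mathbb P[\sigma_z<\infty,\ \sigma_z\le\sigma_{z'}]\ge q/2$. Since $\sigma_z$ does not depend on $z'$, the second fact and Markov's inequality give $\mathbb P[\sigma_z<\infty,\ \ell_{z'}(\sigma_z)>4]\le q/4$. Excluding $O$ as well, we have $\sigma=\sigma_z$, $Y>16$ and $Y'\le4$ with probability at least $q/4-\bar\psi$. Hence $G\ge2(q/4-\bar\psi)$, and so $q\le36\,\bar\psi$.

The overlap $1-\mathrm{TV}(L_z,L_{z'})$ is the mean of $\min(\ell_z,\ell_{z'})$ at the leaf. Also $\mathbb E\min(Y,Y')=1-\frac12\mathbb E|Y-Y'|$. It follows that
$$\mathbb E\,\mathrm{TV}(L_z,L_{z'})\le\tfrac12\,\mathbb E|Y-Y'|+\mathbb E\big[\min(Y,Y')\,\mathbf 1\{\sigma\text{ is not the leaf}\}\big].$$

By Cauchy–Schwarz, the first term is at most $\sqrt{2G}$. For the second term, the case $\sigma=\sigma_z$ contributes at most $\mathbb E[\ell_{z'}(\sigma_z)\mathbf 1\{\sigma_z<\infty\}]=q$. The case $\sigma=\sigma_{z'}$ also contributes at most $q$. In the remaining case $O$ occurs and $Y\le16$, which contributes at most $16\bar\psi$.

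The total is at most $\sqrt{32\bar\psi}+88\bar\psi$. This is at most $13\sqrt{\bar\psi}$ when $\sqrt{\bar\psi}\le1/13$, and otherwise the claim is trivial. Finally, $\mathrm{TV}(L_z,\bar L)\le\mathbb E_{z'}\mathrm{TV}(L_z,L_{z'})$ by convexity. ∎

**Lemma C.5 (Information in a test report).** *For every fixed set $S$ of calls, $I(Z;e_S)\ge\psi(S)/2$. If $S$ is a random subset of a fixed set $F$ and contains each element with probability at least $\rho$, then $\mathbb E\,\psi(S)\ge\rho\,\psi(F)$.*

*Proof.* Let $f_z$ and $\bar f$ be the square roots of the mass functions of $e_S$ given $Z=z$ and under the mixture. Relative entropy dominates the squared Euclidean distance between square roots, and the mean minimizes expected squared distance. Therefore
$$I(Z;e_S)\ge\mathbb E\|f_z-\bar f\|^2\ge\tfrac12\,\mathbb E\|f_z-f_{z'}\|^2=\mathbb E\Big[1-\prod_{i\in S}\big(1-h_i(z,z')\big)\Big].$$
The first claim follows from $1-h\le\exp(-h)$ and $1-\exp(-t)\ge\frac12\min(1,t)$.

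For the second claim, fix $z$ and $z'$. For every $S\subseteq F$,
$$\min\Big\{1,\sum_{i\in S}h_i\Big\}\ge\frac{\sum_{i\in S}h_i}{\max\{1,\sum_{i\in F}h_i\}}.$$
The right side has expectation at least $\rho\min\{1,\sum_{i\in F}h_i\}$ over $S$. Averaging over $z$ and $z'$ completes the proof. ∎
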